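# A short proof of a corrected reach-avoid theorem for set based velocity shaping

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a manipulator on a fixed path, McGovern, Athanasopoulos and McLoone construct a set of states bounded by extreme trajectories and pieces of the speed limits. Their main theorem asserts that the construction terminates, and that every state of the set can be steered safely to a target in finite time. We give a short proof of a corrected statement, for paths with bounded second derivative. It rests on one scalar Carathéodory equation, and uses no Lipschitz continuity of the acceleration bounds, uniqueness of trajectories, tangent cones or root counting. We prove termination for the construction run arc by arc, even when the finite partition required by the original listing does not exist. We prove the reach-avoid property under a no-stalling condition, which is automatic unless a retained piece of a speed limit touches zero speed. Examples show that the original statement is false without such a condition.

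## I. Introduction

A manipulator that follows a prescribed path must choose its speed so that torque and safety limits are respected. The classical time-scaling methods [2], [3] do this in the plane of path position and path speed, and return one time-optimal motion. Later methods propagate whole intervals of speeds along the path [4], [5].

McGovern, Athanasopoulos and McLoone [1] look instead for a *reach-avoid set*, from which state feedback can reach a target in finite time within the constraints. They build its upper and lower boundaries backwards from the target. Their central result, [1, Theorem 1], states that (i) the algorithm terminates and (ii) its output is a reach-avoid set. The framework is also developed in [6], [7], whose proofs we have not examined. Our comparisons are with [1].

The route taken in [1] passes through a case analysis for Lipschitz continuity of the acceleration bounds, two ordering lemmas, a tangent cone criterion and a count of roots. We replace it with three observations.

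- At a fixed path position, the acceleration bounds are continuous in the speed. This is enough to produce a motion between the two boundaries.
- The algorithm steps away from a speed limit by a fixed amount, so it must travel a fixed distance before meeting that limit again. This gives termination.
- Integrating a lower bound on the acceleration bounds the travel time.

The printed theorem cannot be proved verbatim. Our statement differs from it in three ways.

1. The listing in [1] loops over a finite partition that need not exist (Example 2). We loop over the arcs of the output. This gives the same set when the partition exists, and terminates whether or not it does.
2. Claim (ii) can fail through stalling at zero speed (Example 3), which Assumption 4 excludes. That assumption holds automatically when the lower speed limit is positive. For the strictly monotone limits assumed in [1], it concerns only the two ends of the path.
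3. We make two tacit requirements explicit. The path has a bounded second derivative, where the proof in [1] uses a Lipschitz one. A boundary curve that has been forced out of the constraint set is not resumed further along (Example 4).

The construction and the interpolating feedback (6) come from [1]. Squared speed is a standard variable for this problem [8], [9]. Closure of feasible speed profiles under maxima and minima is used in [10], [11], which are the closest to our argument in method. They study time optimality, with acceleration bounds that are independent of the speed and jointly continuous, respectively. The truncation in Lemma 3 is the classical device of the method of lower and upper solutions, see, e.g., [12].

Section II fixes the setting, and Section III derives the scalar equation. Section IV confines its solutions between two curves. Section V states the algorithm and the main theorem, and Section VI treats controllers. Counterexamples follow in Section VII and conclusions in Section VIII. All proofs are in the Appendix.

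## II. Preliminaries

*Notation:* Dots denote derivatives in time, and primes denote derivatives in the path position $s$. The right derivative is $\nabla^+$, and "a.e." means almost everywhere. For a speed $v\ge0$ we write $\hat v=v^2/2$.

The manipulator obeys $M_L(q)\ddot q+C_L(q,\dot q)\dot q+g_L(q)=\tau$, with continuous coefficients and $M_L$ positive definite. Along a path $q:[0,1]\to\mathbb R^N$, set $x=(x_1,x_2)=(s,\dot s)$ and $u=\ddot s$. The torque limits become the elementwise inequalities

$$\tau^{\min}(x)\le M(x_1)u+C(x_1)x_2^2+g(x_1)\le\tau^{\max}(x),\tag{1}$$

where $M=M_Lq'$, $C=M_Lq''+C_L(q,q')q'$ and $g=g_L(q)$. The constraint set and the target are

$$\mathcal X=\{x:\ 0\le x_1\le1,\ C^l(x_1)\le x_2\le C^u(x_1)\},\tag{2}$$

$$\mathcal X_T=\{c\}\times[x_l^*,x_u^*]\subseteq\mathcal X,\qquad 0<c\le1,\quad x_l^*\le x_u^*.\tag{3}$$

**Assumption 1.** The path is twice differentiable, $q'$ never vanishes, and $q''$ is bounded.

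**Assumption 2.** The bounds $\tau^{\min},\tau^{\max}$ are continuous on $\mathcal X$, and (1) has a solution $u$ at every $x\in\mathcal X$.

**Assumption 3.** The speed limits $0\le C^l\le C^u$ are continuous and right-differentiable.

Assumptions 2 and 3 ask less than [1], where the torque bounds are also Lipschitz and the speed limits are bijections.

At each $x\in\mathcal X$, the solutions of (1) form an interval $[D(x),A(x)]$. Each row with $M_i(x_1)\ne0$ bounds $u$ from both sides. The least upper bound is $A$ and the greatest lower bound is $D$. A Borel *actuation level* $\lambda:\mathcal X\to[0,1]$ defines the closed loop

$$\dot x_1=x_2,\qquad \dot x_2=u_\lambda(x):=D(x)+\lambda(x)\big(A(x)-D(x)\big).\tag{4}$$

A *trajectory* is an absolutely continuous curve in $\mathcal X$ that satisfies (4) a.e.

**Definition 1.** A subset of $\mathcal X$ is a *reach-avoid set* if, from each of its states, some actuation level has a trajectory that reaches $\mathcal X_T$ at a finite time $t^*\ge0$.

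The actuation level may be discontinuous, as it is in [1], and we make no claim that closed-loop trajectories are unique. The acceleration along a trajectory is an admissible input signal that performs the transfer.

## III. Position parameterisation and properties

We need only the following regularity of the acceleration bounds. Assumptions 1–3 are in force in all three lemmas.

**Lemma 1.** *The functions $A,D$ are Borel on $\mathcal X$ and continuous in $x_2$ for each fixed $x_1$. There is $K>0$ such that $|A|,|D|\le K$ on $\mathcal X$.*

Joint Lipschitz continuity, asserted in [1, Proposition 1], can fail at the dynamic singularities studied in [13].

**Illustrative Example 1.** Take $\ddot q=\tau\in[-1,1]^2$ and $q(s)=(s,s^2/2)$. Then (1) reads $|u|\le1$ and $|su+x_2^2|\le1$. Every state $(s,1)$ admits $u=0$. However, $A(s,1)=0$ for $s>0$, while $A(0,1)=1$.

**Definition 2.** A *profile* on a compact interval is a function $v$, with graph in $\mathcal X$, such that $\hat v$ is absolutely continuous and $D(s,v)\le\hat v'\le A(s,v)$ a.e. Its *duration* is $\int ds/v\in[0,\infty]$.

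With position as the independent variable, (4) becomes

$$\hat v'(s)=u_\lambda(s,v(s))\quad\text{a.e.}\tag{5}$$

**Lemma 2.** *A trajectory on a compact time interval traces a profile of finite duration that satisfies (5). Conversely, a profile of finite duration that satisfies (5) is traced by a trajectory in that time.*

## IV. Closed-loop motion between ordered curves

**Definition 3.** Let $L,U$ be continuous functions on a compact interval, with graphs in $\mathcal X$.

- $U$ is an *upper solution* if $\hat U(s)+Ks$ is nondecreasing and $\hat U'\ge D(s,U)$ a.e.
- $L$ is a *lower solution* if $\hat L(s)-Ks$ is nonincreasing and $\hat L'\le A(s,L)$ a.e.

Every profile is both an upper and a lower solution.

**Lemma 3.** *Let $L\le U$ be a lower and an upper solution on $[\alpha,\beta]$. There is an actuation level on the region between them, given by*

$$\lambda(x)=\frac{U(x_1)-x_2}{U(x_1)-L(x_1)}\qquad\text{wherever }L(x_1)<U(x_1),\tag{6}$$

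*with the following property. From every initial value in $[L(\alpha),U(\alpha)]$, equation (5) has a solution on $[\alpha,\beta]$ that is a profile with $L\le v\le U$.*

## V. Construction of the reach-avoid set

The test functions of [1] are

$$S^u=D(s,C^u)-C^u\,\nabla^+C^u,\qquad S^l=C^l\,\nabla^+C^l-A(s,C^l).\tag{7}$$

Algorithm 1 builds the upper curve from the data $(B,S,\lambda,v^*)=(C^u,S^u,0,x_u^*)$, and the lower curve from $(C^l,S^l,1,x_l^*)$.

> **Algorithm 1** (one boundary curve, step size $\epsilon>0$)
>
> 1. Set $y\leftarrow(c,v^*)$.
> 2. *Trajectory arc.* Follow a trajectory with the constant level $\lambda$ backwards from $y$, inside $\mathcal X$. Either keep all of it and stop, or cut it at a point on the graph of $B$ and call that point $y$.
> 3. *Boundary arc.* Choose $a\in[0,y_1]$ with $S\le0$ on $(a,y_1)$. Follow the graph of $B$ to $y\leftarrow(a,B(a))$. If $a=y_1$, no arc is added.
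> 4. *Step.* Move $y$ vertically by $\epsilon$, down for the upper curve and up for the lower one. Stop if $y_1=0$ or $y\notin\mathcal X$. Otherwise return to Line 2.

Either curve may be truncated on the left. As in [1], integrating one trajectory or locating one sign change counts as a single operation.

The arcs form the graphs of functions $Z_u$ and $Z_l$, each defined on an interval ending at $c$. At a step we retain the value held before the step. The output is

$$\mathcal R_\epsilon=\{x:\ Z_l(x_1)\le x_2\le Z_u(x_1)\},\tag{8}$$

taken over the positions where both functions are defined. Its slice at $c$ is $\mathcal X_T$.

A *junction* of a curve is a position where two of its arcs join or a step is taken. Line 2, when it does not stop, and Line 3 both leave $y$ on the graph of $B$. Therefore

$$Z_u=C^u\ \text{at junctions of }Z_u,\qquad Z_l=C^l\ \text{at junctions of }Z_l.\tag{9}$$

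Our results hold for every choice in Lines 2 and 3. When the finite sign partition of [1] exists, the construction in [1] is one such run, with $a$ as small as possible. The correspondence is as follows.

| Here | In [1] |
|---|---|
| Line 2 | Algorithm 1, Lines 3–6; Algorithm 2, Lines 9–12, 16, 20–21 |
| Line 3 | Algorithm 2, Lines 7 and 13 |
| Line 4 | Algorithm 2, Lines 18–19 |

Its case distinctions only decide how far each curve is continued. We read its output as the region between the curves, since the subscripts in its last line are interchanged.

Finite arrival time requires a condition where a boundary arc touches zero speed.

**Assumption 4 (no stalling).**

(a) The function $1/C^u$ is integrable along each boundary arc of $Z_u$.

(b) There is $\eta>0$ such that $A(x)\ge\eta$ at every $x\in\mathcal R_\epsilon$ with $x_2\le\eta$ that lies on or above a boundary arc of $Z_l$.

By compactness, both parts hold if no boundary arc contains a state of zero speed. If $A$ is continuous, (b) follows from $A>0$ at the zero-speed states of those arcs. The proof in [1] uses this strict inequality, although the test $S^l\le0$ gives only $A\ge0$ there.

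**Theorem 1.** *Let Assumptions 1–3 hold and let $\epsilon>0$.*

*(i) Every run of Algorithm 1 terminates after finitely many operations.*

*(ii) If Assumption 4 holds, then $\mathcal R_\epsilon$ is a reach-avoid set. This is so, in particular, whenever $C^l>0$ on $[0,c]$.*

Line 3 can always be kept away from zero speed, if necessary by choosing $a=y_1$. For such runs, both conclusions hold under Assumptions 1–3 alone.

## VI. Feedback controllers

The proof of Theorem 1 uses the interpolation (6), applied between consecutive junctions. The same argument covers the Lipschitz controllers of [1, Theorem 2].

**Theorem 2.** *Let Assumptions 1–4 hold. Let $\lambda:\mathcal X\to[0,1]$ be Lipschitz, with $\lambda=1$ on the graph of $Z_l$ and $\lambda=0$ on the graph of $Z_u$. From every state of $\mathcal R_\epsilon$, the system (4) has a trajectory that remains in $\mathcal R_\epsilon$ and reaches $\mathcal X_T$ in finite time.*

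## VII. Counterexamples

The examples below use one joint with $q(s)=s$, $\ddot q=\tau$ and $c=1$. Unless stated otherwise, $D=-1$, $A=1$, and the target is the whole slice of $\mathcal X$ at $c$. All data are smooth and the speed limits are strictly monotone, so the assumptions of [1] hold.

**Illustrative Example 2 (no finite partition).** Take $C^l=(1+s)/10$ and

$$\tfrac12C^u(s)^2=2-s+\int_0^se^{-1/\sigma}\sin(1/\sigma)\,d\sigma .$$

Then $S^u=-e^{-1/s}\sin(1/s)$. Both backward trajectories leave $\mathcal X$ at once, because $S^u(1),S^l(1)<0$. The listing in [1] then requires a finite partition of $[0,1]$ by the sign of $S^u$. None exists, contrary to the root count in the proof of [1, Lemma 4]. Theorem 1 still applies to Algorithm 1.

**Illustrative Example 3 (stalling).** Take $C^l=s/2$, together with either of the following.

- Let $C^u=s$. Then $\dot x_1\le x_1$ along every trajectory.
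- Let $C^u=1+s$ and $A=\tau^{\max}=x_1$. Then $\frac{d}{dt}(x_1+x_2)\le x_1+x_2$ along every trajectory.

In both cases $S^u,S^l\le0$ throughout, strictly so at $s=1$, and the algorithm of [1] returns all of $\mathcal X$. This set contains the origin, which no trajectory can leave, by Grönwall's inequality. Hence [1, Theorem 1(ii)] is false as printed. The first case violates only Assumption 4(a) and the second only 4(b), so neither part can be omitted.

**Illustrative Example 4 (resuming a curve).** Take $C^l=(1+s)/10$, $\frac12(C^u)^2=1+3s^2$ and the target speeds $[2,\sqrt8]$. The upper curve is $C^u$. The lower curve follows $\hat v=1+s$, which is outside $\mathcal X$ for $0<s<1/3$ and returns at $s=0$. Resuming it there would add the state $(0,\sqrt2)$ to the output. From that state the target can be reached only along $\hat v=1+s$, which violates the speed limit.

## VIII. Conclusions

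For paths with bounded second derivative, the construction of [1] terminates when run arc by arc, and it returns a reach-avoid set under the no-stalling condition. Termination comes from the step size, safety from a scalar truncation argument, and finite arrival time from one integral estimate. Zero-inertia points need no separate treatment. We have not addressed numerical integration error, or how close $\mathcal R_\epsilon$ is to the maximal reach-avoid set.

## References

[1] R. McGovern, N. Athanasopoulos, and S. McLoone, "Set based velocity shaping for robotic manipulators," arXiv:2211.05342, 2022.

[2] J. E. Bobrow, S. Dubowsky, and J. S. Gibson, "Time-optimal control of robotic manipulators along specified paths," *Int. J. Robot. Res.*, vol. 4, no. 3, 1985.

[3] K. G. Shin and N. D. McKay, "Minimum-time control of robotic manipulators with geometric path constraints," *IEEE Trans. Autom. Control*, vol. 30, no. 6, 1985.

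[4] Q.-C. Pham, S. Caron, P. Lertkultanon, and Y. Nakamura, "Admissible velocity propagation: Beyond quasi-static path planning for high-dimensional robots," arXiv:1411.4045.

[5] H. Pham and Q.-C. Pham, "A new approach to time-optimal path parameterization based on reachability analysis," *IEEE Trans. Robot.*, vol. 34, 2018.

[6] R. McGovern, N. Athanasopoulos, and S. McLoone, "Safe set-based trajectory planning for robotic manipulators," *IEEE Trans. Robot.*, 2024.

[7] R. McGovern, "Reachability based planning for robotic manipulators," Ph.D. thesis, Queen's University Belfast.

[8] F. Pfeiffer and R. Johanni, "A concept for manipulator trajectory planning," *IEEE J. Robot. Autom.*, vol. 3, no. 2, 1987.

[9] D. Verscheure, B. Demeulenaere, J. Swevers, J. De Schutter, and M. Diehl, "Time-optimal path tracking for robots: A convex optimization approach," *IEEE Trans. Autom. Control*, vol. 54, no. 10, 2009.

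[10] L. Consolini, M. Laurini, M. Locatelli, and A. Minari, "A solution of the minimum-time velocity planning problem based on lattice theory," arXiv:1809.01959.

[11] I. Spasojevic, V. Murali, and S. Karaman, "Asymptotic optimality of a time optimal path parametrization algorithm," arXiv:1904.04968.

[12] C. De Coster and P. Habets, *Two-Point Boundary Value Problems: Lower and Upper Solutions*. Elsevier, 2006.

[13] Q.-C. Pham, "A general, fast, and robust implementation of the time-optimal path parameterization algorithm," *IEEE Trans. Robot.*, vol. 30, 2014.

[14] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[15] H. L. Royden, *Real Analysis*, 3rd ed. Macmillan, 1988.

## Appendix

We use no result of [1]. The following facts are standard. Part (i) is Carathéodory's existence theorem [14, §1], and for (ii)–(iv) see [15, Chapter 5]. Part (v) holds because a subset of $\mathbb R$ has at most countably many isolated points.

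**Fact 1.**

(i) Let $F:[\alpha,\beta]\times\mathbb R\to\mathbb R$ be bounded, measurable in its first argument and continuous in its second. Then $z'=F(s,z)$ has an absolutely continuous solution on $[\alpha,\beta]$ for every initial value $z(\alpha)$.

(ii) A continuous function on $[\alpha,\beta]$ with nonnegative right derivative on $(\alpha,\beta)$ is nondecreasing.

(iii) A nondecreasing function $f$ is differentiable a.e., and $\int_r^wf'\le f(w)-f(r)$ for $r\le w$.

(iv) If $\varphi$ is nondecreasing and absolutely continuous, and $f$ is bounded and Borel, then $\int_{\varphi(r)}^{\varphi(w)}f=\int_r^wf(\varphi)\varphi'$.

(v) Two a.e. differentiable functions have equal derivatives at almost every point where their values agree.

### A. Proof of Lemma 1

Split $[0,1]$ into the finitely many Borel sets on which the signs of all the $M_i$ are fixed. Over each set, $A$ is a minimum and $D$ a maximum of a fixed finite family of quotients $(\tau_i-C_ix_2^2-g_i)/M_i$, where $\tau_i$ is one of the torque bounds. These quotients are Borel in $x$ and continuous in $x_2$.

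The vector $M=M_Lq'$ is continuous and nowhere zero, so $\|M\|$ has a positive minimum. Both $u=A(x)$ and $u=D(x)$ satisfy (1), in which every term other than $Mu$ is bounded on $\mathcal X$. Hence $A$ and $D$ are bounded. ∎

### B. Proof of Lemma 2

Along a trajectory on $[0,T]$ we have $\frac{d}{dt}(x_2^2/2)=u_\lambda\dot x_1$, with $|u_\lambda|\le K$ and $\dot x_1\ge0$. Thus $x_2=v(x_1)$ for a function $v$ with $\hat v$ Lipschitz. Substituting $s=x_1(t)$ by Fact 1(iv) gives (5), and also

$$\int\frac{ds}{v+\delta}=\int_0^T\frac{x_2}{x_2+\delta}\,dt\le T\qquad(\delta>0).$$

Letting $\delta\downarrow0$ shows that the duration is finite.

Conversely, let $v$ be a profile of finite duration on $[\alpha,\beta]$ that satisfies (5). The function $v_\delta=\sqrt{v^2+\delta}$ is absolutely continuous, with $v_\delta'=u_\lambda/v_\delta$. Dominated convergence gives

$$v(s)=v(\alpha)+\int_\alpha^s\frac{u_\lambda}{v}\,d\sigma .$$

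The function $t(s)=\int_\alpha^sd\sigma/v$ is absolutely continuous and strictly increasing. Let $x_1(t)$ be its inverse and put $x_2=v(x_1)$. Fact 1(iv) gives $x_1(t)=\alpha+\int_0^tx_2$ and $x_2(t)=v(\alpha)+\int_0^tu_\lambda$, which is (4). ∎

### C. Proof of Lemma 3

Define $\lambda$ by (6) where $L<U$. At almost every position with $L=U$, Fact 1(v) gives $D\le\hat U'=\hat L'\le A$. At those positions set $\lambda=(\hat U'-D)/(A-D)$ if $A>D$. Set $\lambda=0$ in all remaining cases.

Put $F(s,z)=u_\lambda(s,\sqrt{2z})$ for $\hat L(s)\le z\le\hat U(s)$. Extend $F(s,\cdot)$ to $\mathbb R$ by its value at the nearer endpoint. By construction,

$$F(s,z)\le\hat U'(s)\ \text{ for }z\ge\hat U(s),\qquad F(s,z)\ge\hat L'(s)\ \text{ for }z\le\hat L(s),\tag{10}$$

for a.e. $s$. By Lemma 1 and Fact 1(i), the equation $z'=F(s,z)$ has a solution on $[\alpha,\beta]$ from any $z(\alpha)\in[\hat L(\alpha),\hat U(\alpha)]$.

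Suppose that $z(w)>\hat U(w)$, and let $r<w$ be the last earlier position with $z(r)=\hat U(r)$. Then (10) and Fact 1(iii), applied to $\hat U+Ks$, give

$$z(w)-z(r)\le\int_r^w\hat U'\le\hat U(w)-\hat U(r),$$

a contradiction. Thus $z\le\hat U$, and symmetrically $z\ge\hat L$. The required profile is $v=\sqrt{2z}$. ∎

### D. Proof of Theorem 1

**(i)** By uniform continuity, there is $\Delta>0$ such that $K|s-r|+|\hat B(s)-\hat B(r)|<\epsilon^2/2$ whenever $|s-r|<\Delta$. Suppose a step at $s$ is followed by a trajectory arc $v$ that is cut at $r\le s$. The nonnegative numbers $v(s)$ and $B(s)$ differ by $\epsilon$, while $v(r)=B(r)$. Hence

$$\epsilon^2/2\le|\hat v(s)-\hat B(s)|\le K(s-r)+|\hat B(s)-\hat B(r)|,$$

so $s-r\ge\Delta$. Successive steps are therefore at least $\Delta$ apart, and Line 2 is executed at most $2+c/\Delta$ times.

**(ii)** Take a state of $\mathcal R_\epsilon$ at a position $s_0<c$. The junctions of the two curves divide $[s_0,c]$ into finitely many cells. It suffices to cross one cell $[\alpha,\beta]$ in finite time, from any state of $\mathcal R_\epsilon$ at $\alpha$ to some state of $\mathcal R_\epsilon$ at $\beta$.

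Let $L$ and $U$ be the arcs of the lower and upper curves over the closed cell. They agree with $Z_l$ and $Z_u$ on $[\alpha,\beta)$. Since steps point inwards,

$$Z_l(\beta)\le L(\beta),\qquad U(\beta)\le Z_u(\beta).\tag{11}$$

The arc $L$ is a lower solution and $U$ is an upper solution. For a trajectory arc this follows from Lemma 2. For a boundary arc of $Z_u$, the test $S^u\le0$ reads $\nabla^+\hat U\ge D\ge-K$, and Fact 1(ii) applies to $\hat U+Ks$. Boundary arcs of $Z_l$ are symmetric.

*Crossing the cell.* A step may have carried one curve past the other. We therefore apply Lemma 3 to the ordered pair

$$\big(L,\max\{L,U\}\big)\ \text{ if $\beta$ is a junction of }Z_u,\qquad\big(\min\{L,U\},U\big)\ \text{ otherwise}.$$

If either arc is a boundary arc, then $L\le U$ and the pair is just $(L,U)$. Otherwise both arcs are profiles, and so are their maximum and minimum, by Fact 1(v). In each case Lemma 3 gives a profile $v$ from the given state.

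This profile ends in $\mathcal R_\epsilon$, by (9) and (11):

- If $\beta$ is a junction of $Z_u$, then $Z_l(\beta)\le L(\beta)\le v(\beta)\le C^u(\beta)=Z_u(\beta)$.
- If $\beta$ is a junction of $Z_l$ only, then $Z_l(\beta)=C^l(\beta)\le v(\beta)\le U(\beta)\le Z_u(\beta)$.
- Otherwise $\beta=c$, and $v(c)$ lies between $L(c)=x_l^*$ and $U(c)=x_u^*$.

*Finite duration.* The function $1/U$ is integrable on the cell, by Lemma 2 or Assumption 4(a). If $L$ is a trajectory arc, then $1/v\le1/L+1/U$ is integrable too.

Suppose instead that $L$ is a boundary arc, so that $L\le v\le U$. We may take $\eta\le K$ in Assumption 4(b). Then $A\ge\eta-2Kv/\eta$ along $v$. This follows from the assumption where $v\le\eta$, and from $A\ge-K$ elsewhere. Also $1-\lambda\le v/U$ a.e. Indeed, $1-\lambda=(v-L)/(U-L)$ where $L<U$, and $v=U$ elsewhere. Therefore

$$\hat v'=A-(1-\lambda)(A-D)\ge\eta-2Kv\Big(\frac1\eta+\frac1U\Big)\quad\text{a.e.}\tag{12}$$

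Divide by $v_\delta=\sqrt{v^2+\delta}\ge v$, use $\hat v'/v_\delta=v_\delta'$, integrate, and let $\delta\downarrow0$. This gives

$$\eta\int_\alpha^\beta\frac{ds}{v}\le v(\beta)+2K\int_\alpha^\beta\Big(\frac1\eta+\frac1U\Big)ds<\infty .$$

By Lemma 2, a trajectory traces $v$ in finite time. Use each cell's actuation level for $\alpha\le x_1<\beta$, set $\lambda=0$ where it is not yet defined, and concatenate the trajectories. The result stays in $\mathcal X$ and ends in $\mathcal X_T$. ∎

### E. Proof of Theorem 2

Consider a cell entered at a state of $\mathcal R_\epsilon$, so that $L(\alpha)\le U(\alpha)$. The arcs cannot meet, since $\lambda$ equals $1$ on one and $0$ on the other. Hence $L<U$ on the cell.

The given $\lambda$ is continuous and yields (10). The proof of Lemma 3 therefore gives a solution of (5) with $L\le v\le U$, which lies in $\mathcal R_\epsilon$ by (11).

If $L$ is a trajectory arc, then $v\ge L$ has finite duration. Otherwise $1-\lambda\le\mu(v-L)\le\mu v$, where $\mu$ is a Lipschitz constant of $\lambda$. Then (12) holds with $\mu$ in place of $1/U$, and the duration is again finite. Lemma 2 and concatenation complete the proof. ∎
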